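\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{cond}{Condition}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Several unified CCA and F matrices built from one sample: the joint law of the largest eigenvalues and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z=\Sigma^{1/2}X$, where $X$ has $N$ columns and independent standardized entries with bounded moments. Han, Pan and Yang proved the Tracy--Widom law for the largest eigenvalue of
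\[
\Omega=(ZP_2Z^T)^{-1}ZP_1Z^T,
\]
where $P_1,P_2$ are projections onto orthogonal subspaces and all dimensions are comparable. We determine the joint law of these eigenvalues when finitely many arbitrary pairs $(P_1,P_2)$ are applied to the same data. Up to an error $O(N^{-c})$, it is the law of one universal isotropic random field, the edge limit of correlated GOE matrices, evaluated at explicit linear combinations of $P_1$ and $P_2$.

In particular, the eigenvalues are asymptotically independent if and only if $\|P_1-P_1'\|_F^2+\|P_2-P_2'\|_F^2\gg N^{2/3}$ for every two pairs, and \v Sid\'ak's correction is always asymptotically valid. Applications are given to canonical correlation analysis (CCA), to multivariate analysis of variance (MANOVA) and to the multivariate linear model.
\end{abstract}

\section{Introduction}

When the number of variables is comparable with the sample size, the null distributions of the classical multivariate tests have to be taken from random matrix theory \cite{BS}. For Roy's largest root the relevant distribution is the Tracy--Widom law $F_1$. This was shown by Johnstone \cite{J} for Gaussian data, and by Han, Pan and Zhang \cite{HPZ} for F matrices with general entries. Han, Pan and Yang \cite{HPY} then covered F matrices, CCA, MANOVA and linear hypotheses at once, through the model
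\begin{equation}\label{model}
\Omega=(ZU_2U_2^TZ^T)^{-1}ZU_1U_1^TZ^T,
\end{equation}
in which $U_1,U_2$ are isometries with $U_1^TU_2=0$. Later work weakened the moment conditions for CCA \cite{Y} and treated a regularized statistic \cite{Li}.

Each of these results concerns one test. The model \eqref{model}, however, has a free parameter, the pair $(U_1,U_2)$, which we call a \emph{design}, and a data set is seldom analysed with a single design. One tests a main effect and an interaction, tries several sets of covariates, or enlarges a hypothesis step by step. The largest root is thus a random field indexed by designs. What is its joint law, and how far apart must two designs be before their tests are independent? In fixed dimension, even orthogonal hypotheses give dependent tests, because they share an error term \cite{K}.

The closest results we know concern Wigner matrices. Forrester and Nagao \cite{FN} found the Airy process at the edge of the GUE minor process. Sodin \cite{S} constructed the joint edge limit of corners of time-dependent Wigner matrices, real or complex. Bao, Cipolloni, Erd\H os, Henheik and Kolupaiev \cite{BCEHK} showed that the top eigenvalues of two Wigner minors stick together when their sizes differ by at most $N^{2/3-\varepsilon}$, and become independent when they differ by at least $N^{2/3+\varepsilon}$. A related transition is known for the top eigenvector \cite{C,BLZ}. In those models a change of parameter adds or resamples independent entries. A change of design need not introduce any new randomness, and the projections of different designs need not commute.

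We answer the question for arbitrary designs. First, we give an explicit map from designs to a Euclidean space, such that the joint law depends asymptotically only on the distances between the images. It depends neither on the distribution of the entries nor on any finer information about the relative position of the subspaces. Secondly, the approximation is uniform over all distances and has a polynomial rate. It therefore describes the whole critical window and gives a necessary and sufficient condition for independence, with no factor $N^\varepsilon$. Thirdly, the limiting dependence is always positive, which justifies \v Sid\'ak's correction \cite{Si} for any finite family of largest root tests.

Section \ref{main} states the main result. Sections \ref{cca}--\ref{lin} apply it to CCA, MANOVA and the linear model. The appendix in Section \ref{app} outlines the proof and reduces it to a comparison theorem, which is proved in Sections \ref{loop}--\ref{general}.

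\section{Main result on $\Omega_1,\dots,\Omega_k$}\label{main}

Let $Z=\Sigma^{1/2}X$ be $n\times N$, with $\Sigma$ positive definite. For a design put $P_1=U_1U_1^T$ and $P_2=U_2U_2^T$, and call their ranks $n_1$ and $n_2$. In the notation of \cite{HPY}, $(n,n_1,n_2)=(M_1,N_1,N-N_2)$.

\begin{cond}\label{c1}
The entries of $X$ are real and independent, with mean zero, variance one and $\E|X_{ij}|^l\le C_l$ for every $l$.
\end{cond}
\begin{cond}\label{c2}
For a fixed $\tau>0$, $\min(n,\,n_1,\,n_2-n)\ge\tau N$.
\end{cond}

The number $k$ of designs is fixed. Positive constants $c,C$ may depend on $k$, $\tau$ and $(C_l)$. The largest root is $\lambda=\inf\{x\ge0: Z(P_1-xP_2)Z^T\preceq0\}$, which is the largest eigenvalue of $\Omega$ whenever the inverse in \eqref{model} exists. Define acute angles by $\sin^2\gamma=n/(n_1+n_2)$ and $\sin^2\phi=n_1/(n_1+n_2)$. By Condition \ref{c2}, $\gamma$, $\phi$ and $\pi/2-\gamma-\phi$ are bounded away from zero. As in \cite{J}, up to lower order corrections, we standardize by
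\[
\xi=\frac{\log\lambda-\log\mu}{\sigma},\qquad \mu=\tan^2(\gamma+\phi),\qquad
\sigma^3=\frac{16\,(n_1+n_2)^{-2}}{\sin^2(2\gamma+2\phi)\sin2\gamma\,\sin2\phi}.
\]
We attach to the design the symmetric matrix
\begin{equation}\label{embed}
\Theta=\frac{S}{\sqrt2\,(n\beta)^{1/3}},\qquad S=\omega_1P_1+\omega_2P_2,\qquad \beta=(1+\omega_1)(1+\omega_2),
\end{equation}
where
\[
\omega_1=\frac{\sin\gamma\,\cos(\gamma+\phi)}{\sin\phi},\qquad
\omega_2=-\frac{\sin\gamma\,\sin(\gamma+\phi)}{\cos\phi}.
\]

We next describe the limit. \emph{GOE matrices with covariance $\Gamma$} are centered, jointly Gaussian, symmetric $n\times n$ matrices $W_1,\dots,W_k$ with
\[
\E(W_a)_{ij}(W_b)_{lm}=n^{-1}\Gamma_{ab}(1_{i=l,j=m}+1_{i=m,j=l}).
\]

\begin{deff}
A matrix $\delta\in[0,\infty]^{k\times k}$ is a distance matrix if the indices split into groups so that $\delta_{ab}=\infty$ between groups, while within each group the $\delta_{ab}$ are the squared distances between points of a Euclidean space. The matrix $\Gamma_{ab}=\exp(-n^{-1/3}\delta_{ab})$ is then positive semidefinite. For GOE matrices with this covariance, let $\Phi^{(n)}_\delta$ be the joint distribution function of $n^{2/3}(\lambda_{\max}(W_a)-2)$, $a\le k$.
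\end{deff}

For any $\delta,\delta'\in[0,\infty]^{k\times k}$ put $\varrho(\delta,\delta')=\max_{a,b}|(1+\delta_{ab})^{-1}-(1+\delta'_{ab})^{-1}|$.

\begin{thm}\label{field}
For every distance matrix $\delta$ there is a distribution function $\Phi_\delta$, with all marginals equal to $F_1$, such that the following hold.
\begin{enumerate}
\item[(i)] $\|\Phi^{(n)}_\delta-\Phi_\delta\|_\infty\le Cn^{-c}$, uniformly in $\delta$.
\item[(ii)] $\|\Phi_\delta-\Phi_{\delta'}\|_\infty\le C\varrho(\delta,\delta')^c$, and $\Phi_\delta$ factorizes over groups at infinite distance.
\item[(iii)] If $\delta\le\delta'$ entrywise, then $\Phi_\delta\ge\Phi_{\delta'}$. If $k=2$ and $0<\delta_{12}<\infty$, then $F_1(s)^2<\Phi_\delta(s,s)<F_1(s)$ for all real $s$.
\end{enumerate}
\end{thm}

These laws are consistent. They define a random field on Hilbert space whose law is invariant under all isometries. For $\delta_{ab}=|t_a-t_b|$ one obtains the edge limit of the stationary GOE Ornstein--Uhlenbeck process, whose existence is contained in \cite{S}. Our main result identifies the largest roots with the values of this field at the points \eqref{embed}.

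\begin{thm}\label{mainthm}
Let $X$ satisfy Condition \ref{c1}. Let $\xi_1,\dots,\xi_k$ be the standardized largest roots for any $k$ deterministic designs satisfying Condition \ref{c2}, and put $\delta_{ab}=\|\Theta_a-\Theta_b\|_F^2$. Then
\begin{equation}\label{result}
\sup_{s\in\mathbb R^k}\big|\PP(\xi_1\le s_1,\dots,\xi_k\le s_k)-\Phi_\delta(s)\big|\le CN^{-c}.
\end{equation}
Moreover, with $\Delta_{ab}=\|P_1^a-P_1^b\|_F^2+\|P_2^a-P_2^b\|_F^2$,
\begin{equation}\label{equiv}
cN^{-2/3}\Delta_{ab}\le\delta_{ab}\le CN^{-2/3}\Delta_{ab}.
\end{equation}
\end{thm}

\begin{coro}\label{sharp}
In the setting of Theorem \ref{mainthm}, let $N\to\infty$.
\begin{enumerate}
\item[(i)] $\xi_1,\dots,\xi_k$ are asymptotically independent if and only if $N^{-2/3}\Delta_{ab}\to\infty$ for all $a\ne b$.
\item[(ii)] $\xi_a-\xi_b\to0$ in probability if and only if $N^{-2/3}\Delta_{ab}\to0$.
\item[(iii)] If $F_1(s)^k=1-\alpha$, then $\PP(\max_a\xi_a>s)\le\alpha+CN^{-c}$. This probability tends to $\alpha$ if and only if the condition in (i) holds.
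\end{enumerate}
\end{coro}
\begin{proof}
Sufficiency in all three parts follows from Theorem \ref{field}(ii), and the inequality from Theorem \ref{field}(iii). If $\delta_{ab}\le K$ along a subsequence, compare $\delta$ with the matrix whose $(a,b)$ and $(b,a)$ entries are $K$ and whose other off-diagonal entries are infinite. Theorem \ref{field}(iii) then gives necessity in (i) and (iii). Its strict upper bound gives necessity in (ii).
\end{proof}

\begin{rmk}
The ranks may vary with $a$. Since \eqref{result} is uniform, it holds conditionally for random designs that are jointly independent of $X$. A mean matrix annihilated by all the projections has no effect.
\end{rmk}

\begin{rmk}
For $k=1$, \eqref{result} is the Tracy--Widom law of \cite{HPY} with a rate; that result is not used in the proof. We have not optimized $c$. We have no closed formula for $\Phi_\delta$, but by Theorem \ref{field}(i) it can be simulated from GOE matrices whose size is unrelated to $N$.
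\end{rmk}

\section{Several unified matrices in CCA}\label{cca}

Suppose that one vector, with data matrix $Z=\Sigma^{1/2}X+m1_N^T$, is tested for independence against each of $k$ other vectors. Let their data matrices $Y_1,\dots,Y_k$ be jointly independent of $X$ and have rank $n_1$ after centering. They may depend on one another in any way. Here $P_1^a$ projects onto the row space of the centered $Y_a$, and $P_2^a=I-N^{-1}1_N1_N^T-P_1^a$. The largest squared sample canonical correlation between $Z$ and $Y_a$ is $\lambda_a/(1+\lambda_a)$.

Let $r_{ab,1},\dots,r_{ab,n_1}$ be the sample canonical correlations between $Y_a$ and $Y_b$. Then $\|P_1^a-P_1^b\|_F^2=2\sum_j(1-r_{ab,j}^2)$. Since $\omega_1-\omega_2=\sin2\gamma/\sin2\phi$, we obtain the following.

\begin{coro}
Under Conditions \ref{c1} and \ref{c2}, \eqref{result} holds conditionally on $Y_1,\dots,Y_k$, with
\[
\delta_{ab}=(n\beta)^{-2/3}\,\frac{\sin^22\gamma}{\sin^22\phi}\sum_{j=1}^{n_1}(1-r_{ab,j}^2).
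\]
\end{coro}

Two tests are therefore asymptotically independent as soon as the average of $1-r_{ab,j}^2$ is much larger than $N^{-1/3}$. This can happen even when every canonical correlation between $Y_a$ and $Y_b$ tends to one.

\section{Several unified matrices in multivariate analysis of variance (MANOVA)}

Consider a two-way layout with $g\times l$ cells and $r$ observations per cell, where $l,r\ge2$ are fixed and $g\to\infty$. The main effect of the first factor and the interaction correspond to mutually orthogonal projections of ranks $g-1$ and $(g-1)(l-1)$. Both tests use the within-cell projection as $P_2$, so $\Delta_{12}=(g-1)l$.

Consider also two partitions of the same $N=gr$ subjects into $g$ groups of size $r$, each followed by a one-way test. If $m_{ij}$ subjects lie in group $i$ of the first partition and in group $j$ of the second, then $\Delta_{12}=4\sum_i(1-\sum_jm_{ij}^2/r^2)$. The $i$th summand is zero if group $i$ occurs in both partitions, and lies in $[1/r,1]$ otherwise.

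\begin{coro}
Assume Conditions \ref{c1} and \ref{c2} and the null hypotheses concerned. In the two-way layout the two largest roots are asymptotically independent, although they share their error matrix. In the one-way layouts, let $g'$ be the number of groups of the first partition that are absent from the second. Then $\xi_1-\xi_2\to0$ in probability if and only if $g'\ll N^{2/3}$, and the roots are asymptotically independent if and only if $g'\gg N^{2/3}$.
\end{coro}

\section{Several unified matrices in the high-dimensional multivariate linear model}\label{lin}

Let $Y=AB+Z^T$, where $A$ is a known matrix of full column rank, and consider true hypotheses $C_aB=0$, $a\le k$. All the tests use $P_2=I-A(A^TA)^{-1}A^T$, and $P_1^a$ projects onto the range of $A(A^TA)^{-1}C_a^T$. Corollary \ref{sharp}(iii) controls the familywise error however these hypotheses overlap.

Nested hypotheses exhibit the critical window. Suppose that the row spaces of the $C_a$ are nested, with dimensions $n_1+\lfloor t_aN^{2/3}\rfloor$ for fixed $t_a$. The coefficients $\omega_1,\omega_2,\beta$ then vary with $a$ by $O(N^{-1/3})$, which contributes only $O(N^{-1/6})$ to $\|\Theta_a-\Theta_b\|_F$.

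\begin{coro}
Under Conditions \ref{c1} and \ref{c2}, \eqref{result} holds for these nested hypotheses with
\[
\delta_{ab}=\frac{\omega_1^2}{2}\Big(\frac{N}{n\beta}\Big)^{2/3}|t_a-t_b|.
\]
Thus, in finite-dimensional distributions, the largest root moves like the top eigenvalue of the GOE Ornstein--Uhlenbeck process as constraints are added.
\end{coro}

\section{Appendix}\label{app}

\subsection{Outline of the proof for Theorems \ref{field} and \ref{mainthm}}

The event $\{\lambda\le x\}$ says that $XTX^T$ has no positive eigenvalue, where $T=P_1-xP_2$. We therefore study several matrices $XT_aX^T$ with indefinite, noncommuting $T_a$. For Gaussian $X$ we deform them simultaneously into correlated GOE matrices. In the coordinates $S_a=T_a(I-T_a)^{-1}$, integration by parts becomes a recursion in powers of $n^{-1/3}$. Loop equations with one and with two resolvents show that the surviving terms merely rescale the eigenvalues and the distances. General entries are then handled row by row. Finally, transposing a rectangular matrix allows us to compare GOE matrices of different sizes. This constructs the limit and removes all factors $N^\varepsilon$ from the threshold.

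For one matrix, an interpolation whose third order terms cancel against a change of scale is due to Lee and Schnelli \cite{LS}. Fan and Johnstone \cite{FJ} extended it to indefinite diagonal $T$. Controlling dependence through overlaps and traces of two resolvents is an idea found in \cite{C,CES}. The smoothing of events follows \cite{EYY}, and the replacement of whole rows follows \cite{PY}.

An event holds \emph{with high probability} if it fails with probability $O(n^{-l})$ for every $l$. We use two facts about a single GOE matrix $W$.
\begin{enumerate}
\item[(G1)] For each $\varepsilon>0$, with high probability $|n^{-1}\tr(W-z)^{-1}+1|\le n^{-1/3+\varepsilon}$ for all $z=2+\ii yn^{-2/3}$, $1\le y\le2$. This is a case of the local semicircle law \cite{EYY}.
\item[(G2)] The Kolmogorov distance between the law of $n^{2/3}(\lambda_{\max}(W)-2)$ and $F_1$ is $O(n^{-1/5})$ \cite[Theorem 1.5]{B}. The law $F_1$ has a bounded density, exponentially small tails and full support.
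\end{enumerate}

\subsection{A comparison theorem for quadratic forms}

From now on $X$ is rescaled to have entries of variance $1/n$. We write $h=n^{-1/3}$, and $\av B=n^{-1}\tr B$ for a square matrix of any size. The constant $\tau\in(0,1)$ is decreased when necessary.

\begin{deff}
Let $N\le n/\tau$. A system consists of symmetric $N\times N$ matrices $S_1,\dots,S_k$ with spectra in $[-1+\tau,1/\tau]$ and a positive semidefinite matrix $\Gamma$, such that $\rho_{ab}=\av{S_aS_b}+\Gamma_{ab}$ satisfies $\rho_{aa}=1$. With GOE matrices $W_a$ of covariance $\Gamma$, independent of $X$, put
\begin{gather*}
T_a=S_a(I+S_a)^{-1},\qquad H_a=XT_aX^T+W_a,\\
E_a=1+\av{S_a}+\Gamma_{aa},\qquad \beta_a=1+\av{S_a^3},\qquad d_{ab}=(1-\rho_{ab})/h .
\end{gather*}
Write the eigenvalues of $H_a$ as $E_a+h^2\beta_a^{1/3}\xi_{a,j}$, in decreasing order. The distribution function of the system is that of $(\xi_{a,1})_{a\le k}$. A GOE system is one with all $S_a=0$.
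\end{deff}

Note that $\beta_a=\Gamma_{aa}+\av{S_a^2(I+S_a)}\ge\tau$. We shall prove the following general form of the main theorem.

\begin{thm}\label{quad}
Let $\Psi$ be the distribution function of a system with $\Gamma=0$, and put $\delta^*_{ab}=(\beta_a\beta_b)^{-1/3}d_{ab}$. For every distance matrix $\delta$,
\[
\|\Psi-\Phi_\delta\|_\infty\le Cn^{-c}+C\varrho(\delta,\delta^*)^c .
\]
\end{thm}

Let $\Lambda=n^\varepsilon$ with $\varepsilon$ small. We write $A\lesssim B$, or $A=\tO(B)$, if $|A|\le C\Lambda^{C'}B$ with $C'$ independent of $\varepsilon$. For nonreal $\zeta$ define, using the principal branch,
\[
L_a(\zeta)=\tr\log(z-H_a)-n(z-E_a),\qquad z=E_a+h^2\beta_a^{1/3}\zeta,
\]
and put $J_a=L_a(2\ii)-L_a(\ii)$. An event $\{\max_a|J_a|\le C\Lambda\}$ is called \emph{good}. Fix $\eta=\Lambda^{-5}$ and real numbers $|s_a|\le\Lambda$. A \emph{test functional} is
\[
\cF=f\big((J_a,\ \Im L_a(s_a+\ii\eta))_{a\le k}\big),
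\]
where $f$ is smooth, $f$ and each of its derivatives are bounded uniformly in $n$, and $f$ vanishes unless $\max_a|J_a|\le C\Lambda$.

This cutoff takes the place of a local law. Indeed,
\[
\Re J_a=\frac12\sum_j\log\frac{\xi_{a,j}^2+4}{\xi_{a,j}^2+1},\qquad
L_a'(\zeta)=\sum_j\frac1{\zeta-\xi_{a,j}}-\frac{\beta_a^{1/3}}h,\qquad
J_a=\ii\int_1^2L_a'(\ii y)\,dy .
\]
On a good event the first identity gives $\sum_j(1+\xi_{a,j}^2)^{-1}\le C\Lambda$, and the other two then give $|L_a'(\ii)|\le C\Lambda$. For real $x$ we have $|x-\ii|\le A_\zeta|x-\zeta|$, where $A_\zeta=1+|\zeta-\ii|/|\Im\zeta|$. Hence, on a good event,
\begin{equation}\label{apriori}
\sum_j|\xi_{a,j}-\zeta|^{-2}\le C\Lambda A_\zeta^2,\qquad |L_a'(\zeta)|\le C\Lambda(1+|\zeta-\ii|A_\zeta).
\end{equation}

\begin{prop}\label{comp}
Let $\varepsilon$ be small enough and let $\cF$ be a test functional.
\begin{enumerate}
\item[(a)] For two GOE systems with matrices $d$ and $\tilde d$, the values of $\E\cF$ differ by $\tO(\varrho(d,\tilde d)^{1/2})$.
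\item[(b)] For each system with $\Gamma=0$ there is a distance matrix $\delta^0$, not depending on $\cF$, with $\varrho(\delta^0,\delta^*)\le Ch^{1/3}$ and the following property. The values of $\E\cF$ in this system and in the GOE system with covariance $\exp(-h\delta^0_{ab})$ differ by $\tO(h^{1/6})$.
\end{enumerate}
\end{prop}

\subsection{Joint fluctuation at the right edge}

We now deduce the theorems from Proposition \ref{comp}.

\begin{lem}\label{events}
Suppose that the values of $\E\cF$ in two systems differ by $\tO(h^{1/6})$ for all test functionals, and that the second is a GOE system. Then their distribution functions $\Psi,\tilde\Psi$ satisfy $\|\Psi-\tilde\Psi\|_\infty\le Cn^{-c}$.
\end{lem}
\begin{proof}
Fix $\varepsilon$ so small that the assumed difference is $O(1/\Lambda)$. Let $0\le\chi\le1$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. By (G1) and the test functional $\prod_a\chi(2|J_a|/\Lambda)$, we have $\PP(\max_a|J_a|>\Lambda/2)\le C/\Lambda$ in both systems. Next,
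\[
\Im L_a(s_a+\ii\eta)=\sum_j\vartheta(\xi_{a,j}-s_a)+\eta\,\Re L_a'(s_a+\ii),\qquad
\vartheta(x)=\arg(\ii\eta-x)+\frac{\eta x}{1+x^2}.
\]
For $x\ge0$ we have $\vartheta(x)\ge\pi/2$. For $x<0$, the inequalities $y/(1+y^2)\le\arctan y\le y$ give $0\le\vartheta(x)\le\eta/(|x|(1+x^2))$. By \eqref{apriori}, on a good event $\Im L_a(s_a+\ii\eta)$ is therefore at least $1$ if $\xi_{a,1}\ge s_a$, and is $O(\eta\Lambda^4)$ if $\xi_{a,1}\le s_a-1/\Lambda$. The test functional $\prod_a\chi(|J_a|/\Lambda)\chi(\Im L_a(s_a+\ii\eta))$ now yields
\[
\Psi(s_1-1/\Lambda,\dots,s_k-1/\Lambda)\le\tilde\Psi(s)+C/\Lambda,
\]
and the same with the systems exchanged. By (G2), the claim holds on the cube $|s_a|\le\Lambda-1$. This cube has mass $1-O(n^{-c})$ under $\tilde\Psi$, and hence under $\Psi$ by inclusion--exclusion. The claim follows on $\mathbb R^k$.
\end{proof}

The inequality $(1-e^{-x})^{-1}\le1+1/x$ gives, with entrywise operations,
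\begin{equation}\label{sat}
\varrho\big(\delta,\ \ell(1-e^{-\delta/\ell})\big)\le1/\ell\qquad(\ell>0).
\end{equation}
Combining Proposition \ref{comp}, Lemma \ref{events} and \eqref{sat} with $\ell=1/h$, we obtain
\begin{equation}\label{two}
\|\Psi-\Phi^{(n)}_{\delta^0}\|_\infty\le Cn^{-c},\qquad\quad
\|\Phi^{(n)}_\delta-\Phi^{(n)}_{\delta'}\|_\infty\le Cn^{-c}\quad\text{if }\varrho(\delta,\delta')=O(h^{1/3}).
\end{equation}

\begin{proof}[Proof of Theorems \ref{field} and \ref{quad}]
Let $n/2\le m\le2n$ and $\ell=(n^{-1/2}+m^{-1/2})^{-2/3}$. Choose unit vectors $v_a\in\mathbb R^k$ with $v_a^Tv_b=\exp(-\delta_{ab}/(2\ell))$, and put $V_a=v_a\otimes I_m$. Consider the system with Gaussian $X$, $\Gamma=0$ and $S_a=\sqrt{n/m}\,V_aV_a^T$. It has
\[
\beta_a=1+\sqrt{n/m},\qquad \rho_{ab}=e^{-\delta_{ab}/\ell},\qquad \delta^*_{ab}=\ell(1-e^{-\delta_{ab}/\ell}).
\]
By \eqref{sat} and \eqref{two}, its distribution function is within $Cn^{-c}$ of $\Phi^{(n)}_\delta$. On the other hand, $Y_a=\sqrt n\,XV_a$ are standard Gaussian $n\times m$ matrices with entrywise correlations $v_a^Tv_b$, and
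\[
\xi_{a,1}=\frac{\|Y_a\|^2-(\sqrt n+\sqrt m)^2}{(\sqrt n+\sqrt m)(n^{-1/2}+m^{-1/2})^{1/3}}.
\]
By transposition, the joint law of these variables is symmetric in $n$ and $m$. Thus $\|\Phi^{(n)}_\delta-\Phi^{(m)}_\delta\|_\infty\le Cn^{-c}$. Summing over dyadic scales proves (i), and (G2) identifies the marginals.

For (ii), apply (i) and the second bound in \eqref{two} with $n=\lceil\varrho(\delta,\delta')^{-9}\rceil$. The factorization holds for every $n$. Theorem \ref{quad} follows from (i), (ii) and the first bound in \eqref{two}.

For (iii), approximate $\lambda_{\max}(W)$ by $y^{-1}\log\tr e^{yW}$, whose gradient is positive semidefinite. Approximate the indicator of an orthant by a product of smooth nonnegative decreasing functions. By Gaussian interpolation, the derivative of the expectation in $\Gamma_{ab}$, $a\ne b$, is the expectation of a nonnegative factor times the trace of a product of two positive semidefinite matrices. This proves monotonicity.

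Finally let $k=2$ and $r(\delta_{12})=\Phi_\delta(s,s)-F_1(s)^2$. The Hermite expansion shows that its analogue for finite $n$ has the form $\sum_{j\ge1}w_je^{-jh\delta_{12}}$ with $w_j\ge0$. Hence $r$ is convex, and $r(x)\le r(0)^{1-x/y}r(y)^{x/y}$ for $0<x<y$. By (ii), $r$ is continuous, with $r(0)=F_1(s)-F_1(s)^2>0$ and $r(\infty)=0$. It follows that $0<r(y)<r(0)$ for $0<y<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
We have $1+\omega_1=\cos\gamma\sin(\gamma+\phi)/\sin\phi$ and $1+\omega_2=\cos\gamma\cos(\gamma+\phi)/\cos\phi$. Thus $c\le\omega_1\le C$ and $-1+c\le\omega_2\le-c$. Direct substitution gives
\begin{gather*}
\av S=-1,\qquad \av{S^2}=1,\qquad 1+\av{S^3}=\beta,\\
\frac{\omega_2}{1+\omega_2}=-\frac{\mu\,\omega_1}{1+\omega_1},\qquad
\frac{n_2}n\,\omega_2(1+\omega_2)\,\sigma=-h^2\beta^{1/3}.
\end{gather*}
In particular the matrices $S_a$ of \eqref{embed} form a system with $\Gamma=0$.

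Both $P_1$ and $P_2$ are fixed Lipschitz functions of $S$, and also of $\beta^{-1/3}S$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. This gives the lower bound in \eqref{equiv}, as well as $\Delta_{ab}\le CN(1-\rho_{ab})$. The ranks of two designs differ by at most $\Delta_{ab}$, so their coefficients $\omega_1,\omega_2,\beta$ differ by $O(\Delta_{ab}/N)$. This gives the upper bound in \eqref{equiv}, and also
\[
\delta_{ab}=\delta_{ab}^*+\frac1{2h}(\beta_a^{-1/3}-\beta_b^{-1/3})^2=\delta_{ab}^*+O\big(h(\delta^*_{ab})^2\big).
\]
Therefore $\varrho(\delta,\delta^*)\le Ch$.

Fix a design and $|s|\le\log n$. Put
\[
\widehat T=e^y\frac{\omega_1}{1+\omega_1}(P_1-\mu e^{\sigma s}P_2),\qquad \widehat S=\widehat T(I-\widehat T)^{-1}.
\]
At $y=s=0$ we have $\widehat S=S$ and $\partial_y\widehat S=S+S^2$, and so
\[
\partial_y\av{\widehat S^2}=2\beta,\qquad \partial_y\av{\widehat S}=0,\qquad \partial_s\av{\widehat S}=-h^2\beta^{1/3}.
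\]
We can therefore choose $y=O(|s|h^2)$ with $\av{\widehat S^2}=1$. Then $\|\widehat S-S\|=O(|s|h^2)$ and $1+\av{\widehat S}=-h^2\beta^{1/3}s+O(s^2h^4)$. Doing this for every $a$, with $s=s_a$, gives a system whose matrix $\delta^*$ differs from the previous one by $O(h\log n)$. In this system
\[
\{\xi_a\le s_a\}=\{X\widehat T_aX^T\preceq0\}=\{\xi_{a,1}\le s_a'\},\qquad s_a'=s_a+O(h^2\log^2n),
\]
with $s_a'$ deterministic. Theorem \ref{quad} proves \eqref{result} on the cube $|s_a|\le\log n$. It extends to $\mathbb R^k$ as in Lemma \ref{events}.
\end{proof}

\section{Loop equations}\label{loop}

A \emph{letter} is a pair $p=(a,\zeta)$ with $\zeta\in\{\pm\ii,\pm2\ii,s_a\pm\ii\eta\}$. We call $a$ its type and write $p\in a$. Put $\bar p=(a,\bar\zeta)$ and
\[
L_p=L_a(\zeta),\qquad x_p=\beta_a^{1/3}\zeta,\qquad z_p=E_a+h^2x_p,\qquad g_p=h^2(H_a-z_p)^{-1}.
\]
Each of $J_a$, $\bar J_a$ and $\Im L_a(s_a+\ii\eta)$ is a multiple of a difference of two $L_p$ of type $a$. Hence the Wirtinger derivatives $\cF_p=\partial\cF/\partial L_p$, $\cF_{pr}$, and so on, are test functionals, and
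\begin{equation}\label{zero}
\sum_{p\in a}\cF_p=0,\qquad \sum_{p\in a}\cF_{pr}=0 .
\end{equation}
For a word $w=p_1\cdots p_m$ put $g_w=g_{p_1}\cdots g_{p_m}$ and $q_w=\tr g_w+h^{-1}1_{m=1}$. Since $q_p=-\beta_a^{-1/3}L_a'(\zeta)$, \eqref{apriori} gives
\begin{equation}\label{bounds}
\|g_p\|_F\lesssim1,\qquad q_w\lesssim1\qquad\text{on a good event.}
\end{equation}

An \emph{observable} $\cG$ is a test functional times a product of factors $q_w$. A \emph{term of type $(a,b)$} is a formal product $K=\cG g_w$ with $p_1\in a$ and $p_m\in b$. Only boundedly many letters will ever occur in a term. Define symmetric matrices $\nabla_u\cG$ by $d\cG=h^{-2}\sum_u\tr(\nabla_u\cG\,dH_u)$. For $p\in u$ we have $dL_p=h^{-2}\tr(g_p\,dH_u)$ and $dg_p=-h^{-2}g_p(dH_u)g_p$. Thus $\nabla_u\cG$ is a sum of terms of type $(u,u)$, and $\nabla_u\cF=\sum_{p\in u}\cF_pg_p$.

For $K=\cG g_w$ of type $(a,b)$ and a deterministic $N\times N$ matrix $D$, define
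\begin{align*}
\cL_uK&=\cG\sum_{j:\,p_j\in u}\big(q_{p_1\cdots p_j}\,g_{p_j\cdots p_m}+g_{p_j\cdots p_1}\,g_{p_j\cdots p_m}\big)-2(\nabla_u\cG)g_w,\\
\iota(K)&=1_{m=1}\E\cG,\qquad\qquad q(K)=\E\,\cG q_w=\E\tr K+\iota(K)/h,\\
e(K;D)&=\E\tr\big(KXT_bD(I-T_a)X^T\big)+\iota(K)\av{DT_b}/h,
\end{align*}
and extend these linearly. The expression $\cL_uK$ is a sum of terms of type $(u,b)$. Its only possible word of length one comes from $j=m$, so
\begin{equation}\label{iota}
\iota(\cL_uK)=1_{u=b}\,q(K).
\end{equation}

In the rest of this section and in the next, $X$ is Gaussian.

\begin{lem}\label{SD}
For a term $K=\cG g_w$ of type $(a,b)$,
\begin{align}
e(K;D)&=\av{DS_b}q(K)-h\sum_u\av{DS_uS_b}q(\cL_uK)\notag\\
&\quad+h^2\sum_{u,v}\av{DS_uS_vS_b}q(\cL_v\cL_uK)+\tO\big(h^3\|D\|\max_u\|S_u\|^3\big),\label{expX}\\
\E\tr(KW_b)+\iota(K)\Gamma_{bb}/h&=(\Gamma_{ab}+\Gamma_{bb})q(K)-h\sum_u\Gamma_{ub}\,q(\cL_uK).\label{expW}
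\end{align}
Moreover, with $\beta_{aub}=\rho_{ub}+\av{S_aS_uS_b}$,
\begin{equation}\label{loopeq}
d_{ab}\,q(K)+\sum_u\beta_{aub}\,q(\cL_uK)=\tO(h)+
\begin{cases}x_p\,\E\cG,& w=p,\\ \E\cG,& w=rp.\end{cases}
\end{equation}
\end{lem}
\begin{proof}
Let $\partial^u_{ij}$ be the derivative in $H_u$ along $e_ie_j^T+e_je_i^T$, and put $(\operatorname{div}_uK)_{jl}=\sum_i\partial^u_{ij}K_{il}$. Gaussian integration by parts gives, for deterministic $B$,
\begin{align*}
\E\tr(KXBX^T)&=\av B\,\E\tr K+\frac1n\sum_u\E\tr\big((\operatorname{div}_uK)XBT_uX^T\big),\\
\E\tr(KW_b)&=\frac1n\sum_u\Gamma_{ub}\,\E\tr\operatorname{div}_uK .
\end{align*}
The product rule and $\tr g_{p_1}=q_{p_1}-1/h$ show that
\[
n^{-1}\operatorname{div}_uK=1_{u=a}K-h\,\cL_uK .
\]
With \eqref{iota}, the second integration by parts formula becomes \eqref{expW}. In the first take $B=T_bD$, and use \eqref{iota}, $S_u(I-T_u)=T_u$ and $T_b+S_bT_b=S_b$. This gives the exact recursion
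\[
e(K;D)=\av{DS_b}\,q(K)-h\sum_ue(\cL_uK;DS_u).
\]
By \eqref{bounds}, every term satisfies $q(K)\lesssim1$ and $e(K;D)\lesssim\sqrt n\,\|D\|=h^{-3/2}\|D\|$. Five iterations of the recursion prove \eqref{expX}.

Now take $D=I+S_a=(I-T_a)^{-1}$ in \eqref{expX} and add \eqref{expW}:
\[
\E\tr(KH_b)+\iota(K)\frac{E_b-1}h=(E_b-1+\rho_{ab})q(K)-h\sum_u\beta_{aub}\,q(\cL_uK)+\tO(h^2).
\]
Since $g_pH_b=z_pg_p+h^2I$, the left side equals $z_pq(K)-hx_p\E\cG$ if $w=p$. It equals $z_pq(K)-h\E\cG+h^2\E\cG q_r$ if $w=rp$. As $z_p=E_b+\tO(h^2)$, division by $h$ gives \eqref{loopeq}.
\end{proof}

The second loop equation contains the decay of dependence.

\begin{lem}\label{decay}
Let $a\ne b$, $r\in a$ and $p\in b$. If $r$ and $p$ are adjacent in a word $w$, then
\begin{equation}\label{dec1}
\E\,\cG q_w\lesssim(1+d_{ab})^{-1/2}.
\end{equation}
Furthermore, for every $u$ and every test functional $\cF$,
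\begin{equation}\label{dec2}
q\big(\cL_u(\cG g_{rp})\big)\lesssim(1+d_{ab})^{-1/2},\qquad q(\cL_a\nabla_b\cF)\lesssim(1+d_{ab})^{-3/2}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{loopeq}, $\E\cG q_{rp}\lesssim(1+d_{ab})^{-1}$ for every observable. This covers words of length two. For longer words, $q_w\lesssim\|g_rg_p\|_F$ on a good event. The resolvent identity gives
\[
\|g_rg_p\|_F^2=\frac{q_{rp}-q_{r\bar p}-q_{\bar rp}+q_{\bar r\bar p}}{(x_r-\bar x_r)(x_p-\bar x_p)}.
\]
Choose a nonnegative test functional $\cF_0$ equal to one on a good event outside which $\cG$ vanishes. Then $\E\cF_0\|g_rg_p\|_F^2\lesssim(1+d_{ab})^{-1}$, and Cauchy--Schwarz proves \eqref{dec1}.

Each term of $\cL_u(\cG g_{rp})$ either has the factor $q_{rp}$ or has $r,p$ adjacent in its word. This proves the first bound in \eqref{dec2}. Inserting it into \eqref{loopeq}, and noting that $d_{ab}\le2/h$, we get
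\[
d_{ab}\,\E\cG q_{rp}=\E\cG+\tO\big((1+d_{ab})^{-1/2}\big).
\]
Apply this to $q(\cL_a\nabla_b\cF)=-2\sum_{r\in a,\,p\in b}\E\cF_{pr}q_{rp}$. The main terms cancel by \eqref{zero}, which proves the second bound.
\end{proof}

\section{Proof of Proposition \ref{comp} for Gaussian entries}

Consider a smooth path of systems with matrices $tS_a$ and covariance $\Gamma(t)$, $0\le t\le1$. The function $f$ and the points $\zeta$ stay fixed, and a prime denotes $d/dt$. Put $K_b=\nabla_b\cF$, so that $\iota(K_b)=0$ by \eqref{zero}. The derivative of $\E\cF$ has three parts.
\begin{itemize}
\item Since $tT_b'=T_b(I-T_b)$, the motion of the $T_b$ contributes $h^{-2}t^{-1}\sum_be(K_b;I)$.
\item By Gaussian interpolation, the motion of $\Gamma$ contributes $h^{-2}$ times the right side of \eqref{expW}, with $K=K_b$ and with $\Gamma'/2$ in place of $\Gamma$, summed over $b$.
\item The motion of $E_b$ and $x_p$ contributes $-h^{-2}\sum_bE_b'\,q(K_b)-\sum_px_p'\,\E\cF_pq_p$.
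\end{itemize}
Expand the first part by \eqref{expX}. The terms of order $h^{-2}$ cancel because $E_b'=\av{S_b}+\Gamma_{bb}'$. Those of order $h^{-1}$ combine through $\rho_{ub}'=2t\av{S_uS_b}+\Gamma_{ub}'$. We are left with
\begin{equation}\label{flow}
\begin{split}
(\E\cF)'={}&\frac12\sum_{u,b}d_{ub}'\,q(\cL_uK_b)-\sum_px_p'\,\E\cF_pq_p\\
&+t^2\sum_{u,v,b}\av{S_uS_vS_b}\,q(\cL_v\cL_uK_b)+\tO\big(h\max_u\|S_u\|^3\big).
\end{split}
\end{equation}

\subsection{Proof of (a)}
Take $S_a=0$ and interpolate linearly between the two covariances. Only the first sum in \eqref{flow} remains, and $d_{bb}=0$. Each $d_{ub}$ is monotone in $t$. By \eqref{dec2}, the total change of $\E\cF$ is
\[
\lesssim\sum_{u\ne b}\int_0^1|d_{ub}'|(1+d_{ub})^{-3/2}\,dt\le C\varrho(d,\tilde d)^{1/2}.
\]

\subsection{Proof of (b)}
The given system sits at $t=1$. Join $a$ and $b$ if $d_{ab}(1)\le h^{-1/3}$, and call the connected components \emph{clusters}. Since $2hd_{ab}(1)=\av{(S_a-S_b)^2}$, the triangle inequality gives $d_{ab}(1)\le k^2h^{-1/3}$ inside a cluster. Choose an index $o$ in each cluster and put $\kappa=\av{S_o^3}$. Then
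\begin{equation}\label{third}
\av{S_uS_vS_b}=\kappa+O(h^{1/3})\qquad\text{for $u,v,b$ in that cluster.}
\end{equation}
For each cluster define
\[
\beta(t)=1+t^3\kappa,\qquad \theta(t)=\Big(\frac{\beta(t)}{\beta(1)}\Big)^{2/3},\qquad \psi(t)=\frac{\theta(t)-t^2}{1-t^2}.
\]
We have $\beta(t)\ge\tau$ and $\beta(t)\ge t^3\beta(1)$. So $\psi$ is nonnegative and extends smoothly to $[0,1]$, with bounded derivatives. Set
\[
\Gamma_{ab}(t)=(1-t^2)\exp\big(-\psi(t)\,h\,d_{ab}(1)\big)
\]
inside a cluster, and $\Gamma_{ab}(t)=0$ between clusters. This matrix is positive semidefinite, because the $d_{ab}(1)$ are squared Euclidean distances. We thus have a path of systems.

At $t=0$ the path reaches the GOE system with covariance $\exp(-h\delta^0_{ab})$, where $\delta_{ab}^0=\beta(1)^{-2/3}d_{ab}(1)$ inside clusters and $\delta^0_{ab}=\infty$ between them. By \eqref{third} and the definition of the clusters, $\varrho(\delta^0,\delta^*)\le Ch^{1/3}$. It remains to integrate \eqref{flow}.

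\emph{Terms involving different clusters.} If $u$ and $b$ lie in different clusters, then $d_{ub}(t)=(1-t^2\av{S_uS_b})/h$ is monotone and at least $h^{-1/3}$. As in (a), such pairs contribute $\tO(h^{1/6})$ to the integral of the first sum. We also have
\begin{equation}\label{cross}
q(\cL_v\cL_uK_b)\lesssim h^{1/6}\qquad\text{unless $u,v,b$ lie in one cluster.}
\end{equation}
To see this, write
\begin{equation}\label{LK}
\cL_uK_b=1_{u=b}\sum_{p\in b}\cF_p\,(q_pg_p+g_{pp})-2\sum_{r\in u,\,p\in b}\cF_{pr}\,g_{rp}.
\end{equation}
If $u$ and $b$ are in different clusters, \eqref{cross} follows from \eqref{dec2}. Otherwise $v$ lies outside their cluster, and only the gradient part of $\cL_v$ acts. Each resulting word has adjacent letters of types $v$ and $u$, so \eqref{dec1} applies.

\emph{Terms inside one cluster.} Let $u,b$ lie in one cluster and put $\nu=t^2\kappa/\beta(t)$. Expanding the exponential in $\Gamma$ gives $d_{ub}(t)=\theta(t)d_{ub}(1)+O(h^{1/3})$ in the $C^1$ norm. Hence
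\begin{equation}\label{scale}
\tfrac12d_{ub}'=\nu\,d_{ub}+O(h^{1/3}),\qquad x_p'=\nu\,x_p+\tO(h^{1/3})\quad(p\in b).
\end{equation}
For $v$ in the same cluster, the coefficient $\beta_{uvb}$ of the system at time $t$ equals $\beta(t)+O(h^{1/3})$. By \eqref{third} and \eqref{cross},
\begin{align*}
t^2\sum_v\av{S_uS_vS_b}\,q(\cL_v\cL_uK_b)
&=\nu\sum_v\beta_{uvb}\,q(\cL_v\cL_uK_b)+\tO(h^{1/6})\\
&=\nu\Big(1_{u=b}\sum_{p\in b}x_p\,\E\cF_pq_p-d_{ub}\,q(\cL_uK_b)\Big)+\tO(h^{1/6}).
\end{align*}
The second line is \eqref{loopeq} applied to each term of \eqref{LK}. The right sides produced by the words of length two sum to zero by \eqref{zero}. In view of \eqref{scale}, the last expression cancels the remaining part of the first two sums in \eqref{flow}. The total change of $\E\cF$ is therefore $\tO(h^{1/6})$. \qed

\section{Proof of Proposition \ref{comp} for general entries}\label{general}

Let $\Gamma=0$. It suffices to show that $\E\cF$ changes by $\tO(h^{1/4}/n)$ when one row of $X$ is replaced by a Gaussian row. All the intermediate matrices satisfy Condition \ref{c1}, up to the scaling by $\sqrt n$.

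Write $X_i^T$ for the $i$th row. For any $B$ independent of $X_i$, with high probability
\begin{equation}\label{ld}
\|X\|\le\Lambda,\qquad |X_i^TBX_i-\av B|\le\Lambda\|B\|_F/n .
\end{equation}
The first bound follows from truncation and the matrix Bernstein inequality. The second follows from the moment inequality for quadratic forms \cite[Lemma B.26]{BS}. All variables below have polynomially bounded moments, so the complements of high probability events can be ignored in expectations.

Fix a letter and suppress it from the notation. Put
\[
G=(H-z)^{-1},\qquad R=T-TX^TGXT.
\]
Superscripts $(i)$ and $(ij)$ indicate that these rows of $X$ are deleted, with $n$ and $z$ unchanged in all formulas. Schur's complement formula gives
\begin{equation}\label{schur}
\begin{gathered}
-1/G_{ii}=z-X_i^TR^{(i)}X_i,\qquad L=L^{(i)}+\log(-1/G_{ii}),\\
e_i^TGXT=G_{ii}X_i^TR^{(i)},\qquad R^{(i)}-R=G_{ii}R^{(i)}X_iX_i^TR^{(i)}.
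\end{gathered}
\end{equation}
By interlacing, the logarithm is the principal one, and deleting a row changes each $J_a$ by $O(1)$. Good events for $X$ and for its minors are thus the same up to the constant $C$.

\subsection{A weak local law}

\begin{lem}\label{weak}
On a good event, with high probability,
\begin{equation}\label{w1}
\|R^{(i)}\|_F\lesssim h^{-2},\qquad z-\av{R^{(i)}}=1+\tO(h),\qquad G_{ii}=-1+\tO(h).
\end{equation}
Moreover,
\begin{equation}\label{w2}
\E\Big[1_{\rm good}\sum_l\big|R^{(i)}_{ll}-S_{ll}\big|^2\Big]\lesssim h^{-2}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{bounds} and \eqref{ld}, the matrices $G$, $R$ and their minors have Frobenius norm $\tO(h^{-2})$. Since $R^{(i)}-R$ has rank at most one, $\av{R^{(i)}}=\av R+\tO(h)$. With $y=z-\av R$, \eqref{ld} and \eqref{schur} give $-1/G_{ii}=y+\tO(h)$ for all $i$. Now $\min_i|G_{ii}|^2\le\|G\|_F^2/n\lesssim1/h$, so $1/y\lesssim h^{-1/2}$. We may therefore invert and average:
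\[
1+\tO(h)=-\av G=y^{-1}\big(1+\tO(h/|y|)\big).
\]
This forces $y=1+\tO(h)$ and proves \eqref{w1}. It follows from \eqref{ld} and \eqref{schur} that
\begin{equation}\label{step}
L-L^{(i)}\lesssim h,\qquad \|R-R^{(i)}\|_F\lesssim\|R^{(i)}\|_F^2/n\lesssim1/h .
\end{equation}
The same argument gives these bounds for the deletion of a second row.

Let $V$ be the diagonal matrix with entries $1/G_{ii}$. From $S=(I+S)T$ we get $R-S=-S(R+X^TGXT)$. By \eqref{schur}, this can be written as
\[
R-S=S\sum_i(X_iX_i^T-I/n)R^{(i)}+\frac1nSTX^TGVGXT-SX^T(I+V)GXT .
\]
On a good event the last two terms have Frobenius norm $\tO(1/h)$ with high probability.

To treat the first, choose a smooth cutoff $\chi_0$ of $(J_a/\Lambda)_a$, with compact support, such that every $\chi_0^{(i)}$ equals one on the good event under consideration. Put $B_i=\chi_0^{(i)}R^{(i)}$ and $B_{ij}=\chi_0^{(ij)}R^{(ij)}$. By \eqref{step}, $\E\|B_i-B_{ij}\|_F^2\lesssim h^{-2}$. Let $\mathcal D_i(B)$ be the vector of diagonal entries of $S(X_iX_i^T-I/n)B$. If $B$ is independent of $X_i$, this vector has mean zero with respect to $X_i$, and $\E\|\mathcal D_i(B)\|^2\le Cn^{-2}\E\|B\|_F^2$. Hence, for $i\ne j$,
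\[
\E\,\mathcal D_i(B_i)^*\mathcal D_j(B_j)=\E\,\mathcal D_i(B_i-B_{ij})^*\mathcal D_j(B_j-B_{ij})\lesssim n^{-2}h^{-2}.
\]
Thus $\E\|\sum_i\mathcal D_i(B_i)\|^2\lesssim n^{-1}h^{-4}+h^{-2}\lesssim h^{-2}$. This proves \eqref{w2} for $R$, and \eqref{step} transfers it to $R^{(i)}$.
\end{proof}

\subsection{Replacement of one row}

Condition on $X^{(i)}$. We may assume that it lies in a good event, since otherwise $\cF=0$ for every value of the $i$th row. Write $R_p$ for the matrix $R^{(i)}$ of the letter $p$, and put
\[
y_p=z_p-\av{R_p},\qquad Q_p=X_i^TR_pX_i-\av{R_p}.
\]
With high probability $y_p=1+\tO(h)$ and $Q_p\lesssim h$. Since $L_p=L_p^{(i)}+\log(y_p-Q_p)$, we can expand $\cF$ to third order in the $Q_p$. The coefficients are bounded and do not depend on $X_i$. The remainder is $\tO(h^4)=\tO(h/n)$, and the first order term has mean zero.

\emph{Second order.} The moment $\E Q_pQ_r$ differs from its Gaussian value by
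\[
n^{-2}\sum_l\kappa_{4,l}\,(R_p)_{ll}(R_r)_{ll},
\]
where $\kappa_{4,l}$ is the fourth cumulant of $\sqrt nX_{il}$. Its coefficient is $\frac12(\cF_{pr}-1_{p=r}\cF_p)+\tO(h)$, with the derivatives evaluated at $Q=0$. By \eqref{w2} and Cauchy--Schwarz, dropping this $\tO(h)$ and replacing each $R_{ll}$ by the corresponding $S_{ll}$ costs $\tO(h^{1/2}/n)$ in expectation. The displayed sum then depends on $p,r$ only through their types, and its total contribution vanishes by \eqref{zero}.

\emph{Third order.} In the cumulant expansion of $\E Q_pQ_rQ_{r'}$, the pairings give the Gaussian value. The other partitions have block sizes $(6)$, $(4,2)$ or $(3,3)$. Up to a permutation of the letters, they give $n^{-3}$ times sums over $l$, or over $l$ and $m$, of
\begin{gather*}
(R_p)_{ll}(R_r)_{ll}(R_{r'})_{ll},\qquad (R_p)_{ll}(R_r)_{lm}(R_{r'})_{lm},\\
(R_p)_{lm}(R_r)_{lm}(R_{r'})_{lm},\qquad (R_p)_{ll}(R_r)_{lm}(R_{r'})_{mm}.
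\end{gather*}
Each is weighted by a bounded function of $l$ times a bounded function of $m$. Put
\[
A_1=\max_{p,l,m}|(R_p)_{lm}|,\qquad A_2=\max_p\sum_l|(R_p)_{ll}|^2 .
\]
By \eqref{w1}, the first three sums are $\tO(h^{-4}A_1)$ and the last is $\tO(h^{-2}A_2)$. By \eqref{w2}, $\E[1_{\rm good}A_2]\lesssim n$. The identity
\[
\|G^{(i)}X^{(i)}Te_l\|^2=|\Im R^{(i)}_{ll}|\,/\,|\Im z|
\]
gives $A_1\lesssim1+h^{-1}A_2^{1/4}$, and so $\E[1_{\rm good}A_1]\lesssim h^{-7/4}$. The third order terms therefore differ in expectation by
\[
\tO\big(n^{-3}(h^{-23/4}+h^{-5})\big)=\tO(h^{1/4}/n).
\]

Summing over the $n$ rows gives a total change of $\tO(h^{1/4})$. This completes the proof of Proposition \ref{comp}, and with it the proofs of Theorems \ref{field}, \ref{mainthm} and \ref{quad}. \qed

\end{document}
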